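\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}

\newcommand{\Sw}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Every Forecaster Can Learn with Semi-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Geometric Resampling computes loss estimates for a forecaster that can only be sampled, but its regret analysis has to look inside the forecaster. We ask whether the forecaster can remain a black box altogether. For decision sets of $d$-dimensional binary vectors with at most $m$ ones, we show that any forecaster with full-information regret $\rho$ attains semi-bandit regret $\rho+O(\sqrt{mdT})$ once its loss estimates are passed through a queue. The added term is minimax optimal, and the forecaster takes one step per round. Earlier reductions of this kind give regret $T^{2/3}$. When the marginals of the forecaster are unavailable, resampling can replace them. For Follow-the-Perturbed-Leader, this leads to regret $O(\sqrt{mdT}+m^2\log d)$ on every decision set, with $O(m^2\log d\log T)$ oracle calls per round on average. Finally, we show that the answer changes when the forecaster uses side information: no reduction with polynomially many queries can then improve on the $T^{2/3}$ regret of $\varepsilon$-greedy.

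\medskip\noindent\textbf{Keywords:} black-box reductions, semi-bandit feedback, resampling, Follow-the-perturbed-leader
\end{abstract}

\section{Introduction}

Online combinatorial optimization is played on a decision set $\Sw\subseteq\{0,1\}^d$ whose elements have at most $m\le d$ ones. In round $t=1,\dots,T$, the learner draws an action $V_t\in\Sw$ and pays $V_t^\top\ell_t$. The loss vector $\ell_t\in[0,1]^d$ may depend on the earlier actions. The learner tries to keep the \emph{regret}
\[
R_T=\max_{v\in\Sw}\ \E\sum_{t=1}^T (V_t-v)^\top\ell_t
\]
small. With \emph{full information} it sees all of $\ell_t$, and with \emph{semi-bandit feedback} it sees $\ell_{t,i}$ only when $V_{t,i}=1$. Regret $O(m\sqrt{T\log d})$ is attainable in the first case \citep{KWK10}. In the second case the minimax rate is $\sqrt{mdT}$, and mirror descent attains it \citep{ABL14}.

\citet{NB13} showed that Follow-the-Perturbed-Leader (FPL) has regret $O(m^{3/2}\sqrt{T\log d})$ with full information and $O(m\sqrt{dT\log d})$ with semi-bandit feedback. Their estimator, Geometric Resampling (GR), needs nothing from the forecaster except independent draws of its action, at most $d$ per round in expectation. Up to the logarithm \citep{NB16}, their semi-bandit bound is still the best published one for FPL on general decision sets that we know of. Sharper guarantees have been obtained for $m$-sets \citep{CLKH26} and for matroids \citep{CH26}, and \citet{Wei26} gave an FPL algorithm with $\sqrt T$ regret under full bandit feedback.

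GR can be attached to any forecaster, but these guarantees cannot. Importance-weighted estimates are occasionally huge, and each proof uses the inner workings of its forecaster to show that it tolerates them. This raises a question: \emph{is the full-information guarantee of a forecaster enough by itself?}

To state the question precisely, call a \emph{forecaster} any rule that maps past vectors $g_1,\dots,g_{t-1}\in[0,1]^d$ to a distribution $p_t$ on $\Sw$, and let $q_t$ be the mean of $p_t$. The forecaster has \emph{regret $\rho$} if
\begin{equation}\label{eq:box}
\sum_{t=1}^T (q_t-v)^\top g_t\le\rho\qquad\text{for all } v\in\Sw\text{ and all } g_1,\dots,g_T\in[0,1]^d .
\end{equation}
This is the usual bound on expected regret against oblivious environments. We assume no stability and no second-order bound. Existing ways of using such a black box have the following limitations.
\begin{itemize}
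\item One can explore in a small fraction of the rounds and train the forecaster on those \citep{AK04,MB04,DH06,KKL09}. This gives $T^{2/3}$ regret at best.
\item \citet{LST18} use the feedback of every round, given a forecaster with a small-loss bound. Their black-box bounds also have exponent $2/3$, and they reach $1/2$ only for particular forecasters.
\item One can rerun the forecaster on long constant sequences to extract an approximate optimization oracle, and then implement mirror descent. This costs polynomially many forecaster steps per round, and the forecaster no longer makes the decisions.
\end{itemize}

We show that a single run of the forecaster suffices. If its loss estimates are stored in queues and released one unit at a time, then its own actions satisfy
\[
R_T\le\rho+\Gamma,\qquad\text{where}\quad\Gamma=2\sqrt{2mdT}+2\sqrt{md}
\]
(Theorem~\ref{thm:main}). Thus the price of semi-bandit feedback is additive, and it is of the minimax order for every forecaster. The method needs the marginals $q_t$, which can be replaced by resampling (Theorem~\ref{thm:sample}). For FPL, one batch of samples serves for many rounds. This removes the factor $\sqrt{m\log d}$ separating FPL with GR from the minimax rate, with a number of oracle calls per round that is logarithmic in $d$ (Theorem~\ref{thm:fpl}). For forecasters that compete with context-dependent policies, we prove that the exponent $2/3$ is unavoidable (Theorem~\ref{thm:context}).

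Throughout, $\kappa=1+\log d$ and $\iota=1+\log(T+1)$.

\section{Loss estimation through a queue}\label{sec:queue}

We first look at a single component and drop its index. Let $x_t$ be the probability that the component is played in round $t$, and let $V_t\in\{0,1\}$ indicate whether it is. The standard estimate $V_t\ell_t/x_t$ does not fit in $[0,1]$. Forcing $x_t\ge\varepsilon$ and rescaling costs about $\varepsilon T+\rho/\varepsilon$, which is much more than $\sqrt T$ when $\rho\approx\sqrt T$.

We keep the estimates at their full size and change the time at which the forecaster receives them. The component has a \emph{level} $z_t>0$ and a \emph{threshold} $y_t=z_t^{-2}$. Given $\eta\in(0,1)$, each round proceeds as follows.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{enumerate}
\item Before the action is drawn, choose the \emph{release} $g_t\in[0,1]$ so that
\begin{equation}\label{eq:rule}
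g_t=1\ \text{ if } x_t>y_t,\qquad g_t=0\ \text{ if } x_t<y_t .
\end{equation}
\item After the action is drawn, set
\begin{equation}\label{eq:update}
\hl_t=\frac{V_t\ell_t}{\max\{x_t,y_t\}},\qquad z_{t+1}=z_t+\eta(\hl_t-g_t).
\end{equation}
\end{enumerate}
\end{minipage}}
\end{center}

The forecaster receives only $g_t$. The quantity $(z_t-z_1)/\eta$ is the backlog of loss that has been estimated but not released, and it may be negative. A large backlog lowers the threshold. The forecaster is charged whenever it plays the component with probability above the threshold. Below the threshold it is charged nothing, so its own guarantee prevents it from neglecting a useful component for long.

\section{A black-box algorithm for learning with semi-bandit feedback}

Algorithm~\ref{alg:main} runs one queue for each component. From now on,
\begin{equation}\label{eq:params}
z_{1,i}=\sqrt{d/m}\quad(i=1,\dots,d),\qquad \eta=\frac1{1+\sqrt{T/2}} .
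\end{equation}
We write $\E_t$ for expectation over the draw of $V_t$, conditionally on $\ell_t$ and on everything that precedes this draw.

\begin{algorithm}[t]
\caption{A forecaster with loss queues}\label{alg:main}
\textbf{Input}: a forecaster on $\Sw$\;
\textbf{Initialization}: $z_1$ and $\eta$ as in \eqref{eq:params}\;
\For{$t=1,\dots,T$}{
Obtain $p_t$ and its mean $q_t$ from the forecaster, and set $x_t=q_t$\;
For each $i$, set $g_{t,i}=1$ if $x_{t,i}>z_{t,i}^{-2}$, and $g_{t,i}=0$ otherwise\;
Play $V_t\sim p_t$ and update each $z_{t,i}$ by \eqref{eq:update}\;
Give $g_t$ to the forecaster\;
}
\end{algorithm}

The analysis rests on three properties of a single queue.

\begin{lemma}\label{lem:moments}
For every component, every round and every $u\ge0$,
\begin{align}
z_{t+1}&\ge(1-\eta)z_t>0,\label{eq:pos}\\
(x_t-u)\ell_t&\le (x_t-u)g_t+\E_t\bigl[(y_t-u)(\hl_t-g_t)\bigr],\label{eq:first}\\
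y_t^{3/2}\,\E_t\bigl[(\hl_t-g_t)^2\bigr]&\le\sqrt{x_t}.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
We omit the index $t$. If $g=0$, the level does not decrease. If $g>0$, then $y\le x\le1$, so $z\ge1$ and the new level is at least $z-\eta\ge(1-\eta)z$. This proves \eqref{eq:pos}.

The definitions give $\E_t\hl\le\ell$, $\,y\,\E_t\hl=\min\{x,y\}\ell$ and $(x-y)g=(x-y)_+$. Hence the right-hand side of \eqref{eq:first} equals
\[
(x-y)_++\min\{x,y\}\ell-u\,\E_t\hl\ \ge\ x\ell-u\ell .
\]

For \eqref{eq:second}, suppose first that $x<y$. Then $g=0$, and the left-hand side is at most $y^{3/2}x/y^2\le\sqrt x$. If $x\ge y$, then $\hl$ is unbiased, so
\[
\E_t\bigl[(\hl-g)^2\bigr]=\ell^2\,\frac{1-x}{x}+(\ell-g)^2\le\frac1x .
\]
The claim follows from $y^{3/2}/x\le\sqrt x$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every decision set and every forecaster with regret $\rho$, Algorithm~\ref{alg:main} satisfies
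\[
R_T\le\rho+2\sqrt{2mdT}+2\sqrt{md}
\]
under semi-bandit feedback. Apart from one step of the forecaster, it performs $O(d)$ arithmetic operations per round.
\end{theorem}

Several ingredients have precedents. The levels follow an unconstrained version of the INF update \citep{AB10,ABL14}. Enlarging the denominator of an estimate is a form of implicit exploration \citep{KNVM14}. Pairing an infeasible iterate with a feasible action appears in \citet{KKL09}, and correcting its loss by a subgradient of their distance appears in \citet{CO18}. Queues that carry Lagrange multipliers are standard in network control \citep{Nee10}. What we add is to hand the correction to an arbitrary forecaster, whose guarantee then takes the place of a projection.

\begin{proof}
Inequality \eqref{eq:box} holds for every sequence, so it holds for the random sequence $g_1,\dots,g_T$ that the algorithm produces. Since $x_t=q_t$, the theorem follows from Lemma~\ref{lem:master} below with $\alpha=1$.\qed
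\end{proof}

We state this lemma for an arbitrary choice of $x_t$, as we will use it again.

\begin{lemma}\label{lem:master}
Suppose that in each round a learner chooses a distribution on $\Sw$ with mean $x_t$ and a vector $g_t\in[0,1]^d$ obeying \eqref{eq:rule}. It then draws $V_t$ from this distribution and applies \eqref{eq:update}. For every $v\in\Sw$ and $\alpha\ge1$,
\[
\E\sum_{t=1}^T(V_t-\alpha v)^\top\ell_t\le\E\sum_{t=1}^T(x_t-\alpha v)^\top g_t+\alpha\Gamma .
\]
\end{lemma}

\begin{proof}
Fix a component $i$, drop its index, and let $u=\alpha v_i$ and $\phi(z)=1/z+uz$. With $\delta_t=z_{t+1}-z_t=\eta(\hl_t-g_t)$, we have the identity
\[
(y_t-u)\delta_t=\phi(z_t)-\phi(z_{t+1})+\frac{\delta_t^2}{z_t^2z_{t+1}} .
\]
By \eqref{eq:pos}, the last term is at most $y_t^{3/2}\delta_t^2/(1-\eta)$. Divide by $\eta$, sum over $t$, and use \eqref{eq:first}, \eqref{eq:second} and $\phi(z_{T+1})\ge0$. This gives
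\[
\E\sum_{t=1}^T(x_t-u)(\ell_t-g_t)\le\frac{\phi(z_1)}{\eta}+\frac{\eta}{1-\eta}\,\E\sum_{t=1}^T\sqrt{x_t}.
\]
Now sum over the components. The values $\phi(z_1)$ add up to at most $(1+\alpha)\sqrt{md}$, and $\sum_i\sqrt{x_{t,i}}\le\sqrt{md}$ by the Cauchy--Schwarz inequality. Since $\eta/(1-\eta)=\sqrt{2/T}$, the right-hand sides add up to at most
\[
(1+\alpha)\sqrt{md}\,\bigl(1+\sqrt{T/2}\bigr)+\sqrt{2mdT}\le\alpha\Gamma .
\]
It remains to note that $\E_tV_t=x_t$.\qed
\end{proof}

When $d/m$ is large, the lower bound of \citet{ABL14} shows that $\Gamma$ can be improved by at most a constant factor. We give two examples of what Theorem~\ref{thm:main} implies.
\begin{itemize}
\item Euclidean online gradient descent on the convex hull of $\Sw$ has $\rho=O(\sqrt{mdT})$ \citep{Zin03}. With loss queues it attains the minimax semi-bandit rate.
\item Exponential weights has $\rho=m\sqrt{(T/2)\log|\Sw|}$ \citep{CBL06}. For paths in an acyclic graph with $d$ edges, its draws and marginals take $O(d)$ operations \citep{TW03}. We obtain regret $O(\sqrt{mdT})$ in linear time per round whenever $m\log|\Sw|\le d$.
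\end{itemize}

\subsection{Resampling and running time}

Suppose now that, as in GR, we can only draw from $p_t$. Let $W_1,\dots,W_M$ be independent draws. There are two natural ways to use them.

The \emph{averaging rule} plays a uniformly chosen $W_j$, so that $x_t=\frac1M\sum_jW_j$, and picks $g_t$ by \eqref{eq:rule}. Given the past, the action still has distribution $p_t$.

The \emph{pooling rule} takes $(x_t,g_t)$ to be a saddle point of
\begin{equation}\label{eq:lp}
\min_{x\in\mathrm{conv}\{W_1,\dots,W_M\}}\ \max_{g\in[0,1]^d}\ (x-y_t)^\top g ,
\end{equation}
and plays from a mixture of the $W_j$ with mean $x_t$. This is a linear program with $d+M$ variables. The optimality of $g_t$ is exactly condition \eqref{eq:rule}, and the optimality of $x_t$ says that
\begin{equation}\label{eq:best}
x_t^\top g_t=\min_jW_j^\top g_t .
\end{equation}
Under either rule, we update the levels by \eqref{eq:update} and give $g_t$ to the forecaster.

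Since $g_t$ depends on the draws, we need a bound on \eqref{eq:best} that holds for all $g$ at once. It follows from an $\varepsilon$-net argument in the manner of \citet{HW87}.

\begin{lemma}\label{lem:net}
Let $W_1,\dots,W_M$ be independent draws from a distribution $p'$ on $\Sw$. There is a function $U$ of the draws, with $\E U\le d\iota/M$, that has the following property. For all $g\in[0,1]^d$, all $a\ge1$ and all distributions $p\le ap'$ with mean $q$,
\[
\min_jW_j^\top g\le q^\top g+amU+\frac mT .
\]
\end{lemma}

\begin{proof}
For $h$ in the grid $\{0,1/T,\dots,1\}^d$, let $\theta_h=\min_jW_j^\top h$ and $U_h=p'\{v:v^\top h<\theta_h\}$. Fix $s\in(0,1)$, and let $\theta$ be the least number with $p'\{v:v^\top h\le\theta\}>s$. If $U_h>s$, then every draw has $W_j^\top h>\theta$. Hence $\Prob[U_h>s]\le e^{-sM}$. For $U=\max_hU_h$, a union bound and integration over $s$ give $\E U\le(d\log(T+1)+1)/M\le d\iota/M$.

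Round $g$ down to a grid point $h$. Then $\min_jW_j^\top g\le\theta_h+m/T$. Since $0\le\theta_h\le m$, we also have $q^\top g\ge q^\top h\ge\theta_h(1-aU_h)\ge\theta_h-amU$.\qed
\end{proof}

\begin{theorem}\label{thm:sample}
For every forecaster with regret $\rho$, using $M$ draws per round gives
\begin{align*}
R_T&\le\rho+\Gamma+\frac T2\sqrt{\frac{md}{M}}&&\text{under the averaging rule},\\
R_T&\le\rho+\Gamma+m+\frac{md\iota T}{M}&&\text{under the pooling rule}.
\end{align*}
In particular, $R_T\le\rho+O(\sqrt{mdT})$ when $M\ge T$ and $M\ge\iota\sqrt{mdT}$, respectively.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:master} and \eqref{eq:box}, $R_T\le\rho+\Gamma+\E\sum_t(x_t-q_t)^\top g_t$. Under the averaging rule, conditionally on the earlier rounds,
\[
\E\,(x_t-q_t)^\top g_t\le\sum_i\E(x_{t,i}-q_{t,i})_+\le\frac12\sum_i\sqrt{\frac{q_{t,i}}M}\le\frac12\sqrt{\frac{md}M}.
\]
Under the pooling rule, apply \eqref{eq:best} and Lemma~\ref{lem:net} with $p=p'=p_t$ and $a=1$.\qed
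\end{proof}

FPL with exponential perturbations has $\rho=2m^{3/2}\sqrt{\kappa T}$ \citep[Theorem~3]{NB13}. Under the averaging rule with $M=T$, its own draws therefore have regret $O(\sqrt{mdT})$ whenever $d\ge m^2\kappa$.

The same proof applies to $\alpha$-regret, where the comparator is $\alpha v$, with $\Gamma$ replaced by $\alpha\Gamma$. From an $\alpha$-approximation algorithm for nonnegative weights, \citet{KKL09} build a polynomial-time forecaster with $\alpha$-regret $O(\alpha\sqrt{mdT})$. Drawing from it by independent reruns gives the same order of $\alpha$-regret under semi-bandit feedback, in polynomial time.

Theorem~\ref{thm:sample} can require many more draws than GR. For FPL, most of them can be saved. Let $p[L]$ be the distribution of $\arg\min_{v\in\Sw}v^\top(L-Z)$, where the components of $Z$ are independent and exponential with rate $\beta$, and let $q[L]$ be its mean. One draw from $p[L]$ costs one call to a linear optimization oracle.

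Write $G_t=\sum_{s\le t}g_s$ and split the rounds into blocks of length $B$. Before a block that starts in round $t_0+1$, draw $M$ actions from $p[G_{t_0}+B\one]$. Use the pooling rule with these actions throughout the block.

\begin{theorem}\label{thm:fpl}
Let $B=\lceil\sqrt{mdT}/(m^2\kappa)\rceil$, $\beta=1/(mB)$ and $M=\lceil e\iota\sqrt{mdT}\rceil$. On every decision set, the algorithm above satisfies
\[
R_T\le8\sqrt{mdT}+m^2\kappa .
\]
For $T\ge d/m$, it makes $O(m^2\kappa\iota T)$ oracle calls in total.
\end{theorem}

For $T<d/m$, any learner has regret at most $mT\le\sqrt{mdT}$.

\begin{proof}
We use two facts from the proof of Theorem~1 of \citet{NB13}. First, for all $L\in\mathbb R^d$, $b\in[0,\infty)^d$ and $v\in\Sw$,
\begin{equation}\label{eq:shift}
p[L+b](v)\ge e^{-\beta v^\top b}\,p[L](v).
\end{equation}
Indeed, let $b'_i=v_ib_i$. If $v$ is the minimizer for $(L,Z)$, it is also the minimizer for $(L+b,Z+b')$, and this shift multiplies the density of $Z$ by $e^{-\beta v^\top b}$. Second, the be-the-leader lemma gives, for every sequence $g_1,\dots,g_T$ and every $v\in\Sw$,
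\begin{equation}\label{eq:btl}
\sum_{t=1}^T(q[G_t]-v)^\top g_t\le m\,\E\|Z\|_\infty\le\frac{m\kappa}{\beta}=m^2\kappa B .
\end{equation}

For each $t$ in the block that starts at $t_0+1$, the vector $G_{t_0}+B\one-G_t$ lies in $[0,B]^d$. Hence \eqref{eq:shift} gives $p[G_t]\le e\,p[G_{t_0}+B\one]$. Lemma~\ref{lem:net} holds for all $p$ simultaneously, so we may apply it to $p[G_t]$ even though $G_t$ depends on the draws. Together with \eqref{eq:best}, it yields
\[
\E\,x_t^\top g_t\le\E\,q[G_t]^\top g_t+\frac{emd\iota}{M}+\frac mT .
\]
Summing over $t$ and using \eqref{eq:btl} and Lemma~\ref{lem:master}, we get
\[
R_T\le\Gamma+m^2\kappa B+\sqrt{mdT}+m\le\Gamma+2\sqrt{mdT}+m+m^2\kappa .
\]
The regret bound follows because $\Gamma+m\le(2\sqrt2+3)\sqrt{mdT}$.

The number of calls is at most $TM/B+M$. Here $M/B=O(m^2\kappa\iota)$, and $M=O(m\iota T)$ when $T\ge d/m$.\qed
\end{proof}

When $d$ is large compared with $m^2\kappa\iota$, this improves on both the regret bound and the oracle bound of FPL with GR. Unlike that algorithm, ours also solves the linear program \eqref{eq:lp} in each round.

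\section{Tight bounds for learning with side information}

Each queue compares its component with a fixed value $v_i$. We now show that no efficient reduction can extend the $\sqrt T$ guarantee to comparators that depend on a context. It suffices to consider $d$-armed bandits, so $m=1$ and the actions are the basis vectors $e_a$.

A context $c_t$ is revealed before round $t$, and regret is measured against a class $\Pi$ of maps from contexts to arms. A forecaster $F$ maps a history $h=((c_1,g_1),\dots,(c_n,g_n))$, with $g_s\in[0,1]^d$, and a new context $c$ to a probability vector $F(h,c)$. It has \emph{rate $r$} if, for every $n$, every history of length $n$ and every $\pi\in\Pi$,
\[
\mathrm{Reg}_F(h,\pi):=\sum_{s=1}^n\bigl(F(h_{<s},c_s)-e_{\pi(c_s)}\bigr)^\top g_s\le r\sqrt n .
\]
A \emph{reduction with budget $Q$} is a randomized bandit algorithm whose only access to $\Pi$ is through at most $Q$ evaluations of $F$, on histories of length at most $Q$. It sees exact probabilities, it may replay or fabricate histories, and its computation is unlimited.

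\begin{theorem}\label{thm:context}
Let $d\ge2$, $r\ge2$ and $T\ge d^2r^2$.
\begin{enumerate}
\item[(a)] There is a reduction with budget $T$ whose regret is at most $2(drT)^{2/3}$ for every forecaster with rate $r$.
\item[(b)] Suppose that $r^2\ge512\,\kappa\log(Q^2T)$. For every reduction with budget $Q$, there are a class $\Pi$, a forecaster with rate $r$, and a fixed sequence of contexts and losses on which the regret is at least
\[
\frac{(drT)^{2/3}}{100\,\kappa^{1/3}}-2 .
\]
\end{enumerate}
\end{theorem}

For budgets polynomial in $T$, part (b) already applies with $r$ of order $\sqrt{\log d\log T}$. Part (a) is the standard $\varepsilon$-greedy argument. \citet{DH06} proved a $T^{2/3}$ lower bound for learners that discard the feedback of their exploitation rounds, whereas part (b) places no restriction on the use of feedback. The idea is to hide a good policy behind a forecaster that consults it only when its guarantee is at risk. The entropy estimate in Step~3 follows \citet{Csi84}.

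\begin{proof}
For (a), with probability $\varepsilon$ play a uniformly random arm $a$ and append $(c_t,\ell_{t,a}e_a)$ to the history. Otherwise play according to $F$. Counting skipped rounds as zero, the appended vector has conditional mean $(\varepsilon/d)\ell_t$. The history has expected final length $\varepsilon T$. By Jensen's inequality, the regret is at most $\varepsilon T+(d/\varepsilon)r\sqrt{\varepsilon T}$. Take $\varepsilon=(d^2r^2/T)^{1/3}$.

For (b), number the arms $0,1,\dots,k$ with $k=d-1$, and set
\[
D=\frac r{8\sqrt\kappa},\qquad\varepsilon=\frac1{31}\Bigl(\frac{r^2k^2}{\kappa T}\Bigr)^{1/3}\le\frac1{31},\qquad N=\lfloor3\varepsilon T\rfloor .
\]
We may assume $N\ge1$, since the claimed bound is negative otherwise.

\smallskip\noindent\emph{Step 1: the environment.}
The contexts are $1,\dots,T$, and $c_t=t$. Let $\mu(0)=1-\varepsilon$ and $\mu(a)=\varepsilon/k$ for $a\ge1$. Draw $\pi(1),\dots,\pi(T)$ independently from $\mu$, and let $\Pi=\{\pi\}$. Arm $0$ always has loss $1/2$. Call the other arms \emph{risky}. A risky arm $a$ has loss $0$ in round $t$ if $\pi(t)=a$. Otherwise its loss is an independent Bernoulli variable with mean $3/4$.

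The gaps $\Delta_t(a)=\E[\ell_{t,a}-\ell_{t,\pi(t)}\mid\pi]$ lie in $[0,1]$ and depend only on $\pi(t)$. They satisfy
\begin{equation}\label{eq:gaps}
\E\Delta_t(0)=\frac\varepsilon2,\qquad\E\Delta_t(a)\ge\frac{1-\varepsilon}4\ge\frac16\ge\frac\varepsilon2\quad(a\ge1).
\end{equation}

\smallskip\noindent\emph{Step 2: the forecaster.}
Consider randomized policies $f=(f_c)_c$, which assign a probability vector to each context, with the norm $\|f\|=(\sum_c\|f_c\|_1^2)^{1/2}$. We identify $\mu$ with a constant policy and extend $\mathrm{Reg}$ affinely to randomized policies. We claim that there is a forecaster $F_0$, not depending on $\pi$, such that
\begin{equation}\label{eq:base}
\mathrm{Reg}_{F_0}(h,f)\le\frac r2\sqrt{|h|}\qquad\text{for all $h$ and all $f$ with }\|f-\mu\|\le D .
\end{equation}

Recall the bound for Follow-the-Regularized-Leader with a nonnegative $1$-strongly convex regularizer $\psi$ and nonincreasing learning rates $\eta_s$. After $n$ steps, its regret is at most $\psi(f)/\eta_n+\frac12\sum_{s\le n}\eta_s\|g_s\|_*^2$. Recall also that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ for $1<p\le2$. See \citet{Ora19} for both facts.

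Take $p=1+1/\kappa$ and $\psi(f)=\frac\kappa2\sum_c\|f_c-\mu\|_p^2$. This function is $1$-strongly convex in the norm $(\sum_c\|f_c\|_p^2)^{1/2}$. Each loss is supported on one context and has dual norm at most $d^{1/(\kappa+1)}\le e$. Moreover, $\psi(f)\le\kappa D^2/2$ when $\|f-\mu\|\le D$. With $\eta_s=(D/e)\sqrt{\kappa/(2s)}$, the regret is at most $eD\sqrt{2\kappa n}\le(r/2)\sqrt n$. This proves \eqref{eq:base}.

Say that a history $h$ \emph{exposes} $\pi$ if $\mathrm{Reg}_{F_0}(h,\pi)>(r/2)\sqrt{|h|}$. Define $F(h,c)=e_{\pi(c)}$ if $h$ or one of its prefixes exposes $\pi$, and $F(h,c)=F_0(h,c)$ otherwise. The step that first exposes $\pi$ adds at most $1$ to the regret of $F$, and later steps add nothing. So $\mathrm{Reg}_F(h,\pi)\le(r/2)\sqrt{|h|}+1$, and $F$ has rate $r$ for every $\pi$.

\smallskip\noindent\emph{Step 3: exposure is unlikely.}
Consider a \emph{simulated run} of the reduction, with the same losses and internal randomness, in which $F_0$ answers all queries. Let $A'_t$ be its arms. Stop it after the round $\tau$ of its $N$th risky pull, or after round $\tau=T$ if there is no such pull.

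Condition on the internal randomness and on the observations of this run. All of its queries are then fixed. The likelihood of the observations factorizes over the contexts, so $\pi$ has a product distribution $\nu=(\nu_c)_c$. We have $\nu_c=\mu$ unless a risky arm $a$ was pulled in round $c$. In that case Bayes' rule gives $0\le\nu_c(a)\le4\varepsilon/k$ and rescales the other probabilities by a common factor. Thus $\|\nu_c-\mu\|_1\le6\varepsilon/k$, and
\[
\|\nu-\mu\|^2\le\frac{36N\varepsilon^2}{k^2}\le\frac{108\,r^2}{31^3\kappa}\le\frac{D^2}4 .
\]

Fix a prefix $h$ of a queried history, and let $H$ be the event that it exposes $\pi$. Suppose that $\nu(H)>0$, and let $f_c$ be the distribution of $\pi(c)$ under $\nu(\cdot\mid H)$. Since regret is affine in the comparator, $\mathrm{Reg}_{F_0}(h,f)>(r/2)\sqrt{|h|}$. By \eqref{eq:base}, $\|f-\mu\|>D$, and hence $\|f-\nu\|\ge D/2$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Combining this with Pinsker's inequality gives
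\[
\log\frac1{\nu(H)}=\KL\bigl(\nu(\cdot\mid H)\,\|\,\nu\bigr)\ge\sum_c\KL(f_c\,\|\,\nu_c)\ge\frac{\|f-\nu\|^2}2\ge\frac{D^2}8=\frac{r^2}{512\kappa}.
\]
There are at most $Q^2$ nonempty prefixes. By the assumption on $r$, the probability that any of them exposes $\pi$ is at most $1/T$. Outside this event, the real run agrees with the simulated run through round $\tau$.

\smallskip\noindent\emph{Step 4: the regret.}
Let $A_t$ be the arms of the real run. Its expected regret is $\E\sum_t\Delta_t(A_t)$. As the gaps lie in $[0,1]$, Step~3 gives
\[
\E\sum_{t=1}^T\Delta_t(A_t)\ge\E\sum_{t=1}^{\tau}\Delta_t(A'_t)-1 .
\]
In the simulated run, $A'_t$ and the event $\{t\le\tau\}$ are jointly independent of $\pi(t)$. We may therefore replace each gap by its mean in \eqref{eq:gaps}. Either $\tau=T$ or the run contains $N$ risky pulls, so the right-hand side is at least
\[
\min\Bigl\{\frac{\varepsilon T}2,\frac N6\Bigr\}-1\ge\frac{\varepsilon T}2-2\ge\frac{(drT)^{2/3}}{100\,\kappa^{1/3}}-2,
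\]
where we used $k\ge d/2$. Some realization of $\pi$ and of the losses attains this bound.\qed
\end{proof}

The lower bound does not depend on the forecaster being a poor one for its class. Add $\lceil r^2/\kappa\rceil$ further contexts, let the policies in $\Pi$ take all possible values on them, and run a separate copy of exponential weights on each. The forecaster then has regret $O(\sqrt{n\log|\Pi|})$ with $\log|\Pi|=\Theta(r^2)$, and the proof is unaffected. A learner that knew $\Pi$ could attain bandit regret $O(r\sqrt{dT})$ by Exp4 \citep{ACFS02}.

\section{Conclusions and open problems}

On a fixed decision set, a full-information guarantee is all that a forecaster needs in order to learn from semi-bandit feedback, and the extra regret is the minimax rate $O(\sqrt{mdT})$. With side information, the same guarantee yields only $T^{2/3}$, however the forecaster is replayed or resampled within a polynomial budget.

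Lemma~\ref{lem:master} uses only the sparsity of $V_t$ and the knowledge of its mean. It therefore also applies to episodic Markov decision processes with known transitions, with occupancy measures in place of $x_t$ and $v$. There it can be combined with any full-information method, whereas recent bandit bounds of this order for policy optimization rely on a dedicated analysis \citep{SCM26}.

Three questions remain open. First, Theorem~\ref{thm:sample} uses a number of draws that grows with $T$, and we do not know whether the $d$ expected draws of GR suffice for every forecaster. Second, with $J\le T$ possible contexts, one queue per context and arm adds $O(\sqrt{dJT})$ to the regret after retuning $\eta$, while Theorem~\ref{thm:context} uses $J=T$. The correct dependence on $J$ in between is unknown. Third, under full bandit feedback the quality of a loss estimate depends on the covariance of the action. Our queues control only its mean, so a single-run reduction for that setting needs a further idea.

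\end{document}
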